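# Obstructions to closed forms for means of generalised gamma and finite beta-Stacy priors

Claude

*Autonomous unpublished manuscript*

## Summary

The law of the mean of a Dirichlet process is known explicitly, whereas for other neutral-to-the-right priors it is usually approximated. We prove lower bounds on the complexity of the exact law for two standard families. For the generalised gamma prior, suppose that the prior guess has moments of all orders and a smooth positive density near the origin. Then the density of the mean satisfies no algebraic differential equation near the origin, and its Laplace and generalised Stieltjes transforms satisfy none on any interval. For a beta-Stacy process with $n+1\geqslant3$ support points, suppose that the parameters avoid an explicit countable union of hyperplanes. Then the least order of a homogeneous linear differential equation with polynomial coefficients for the density of the mean is exactly $2^n-1$, and the density cannot be built by successively solving such equations of lower order. Both results persist for posterior distributions under right censoring.

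*Some key words:* Bayesian nonparametrics; Beta-Stacy process; Cifarelli–Regazzini identity; Differential Galois group; Differential transcendence; Exponential functional; Neutral-to-the-right prior distribution.

## 1. Introduction

A neutral-to-the-right random distribution function (Doksum, 1974) has the form $F(t)=1-e^{-\xi_t}$, where $\xi$ is increasing and has independent increments. Its mean, which in survival analysis is the expected lifetime, is the exponential functional
$$I=\int_0^{\infty}e^{-\xi_t}\,dt .$$
If $F$ is a Dirichlet process with total mass $\theta$ and prior guess $F_0=E(F)$, Cifarelli & Regazzini (1990) proved that
$$E\{(1+\lambda I)^{-\theta}\}=\exp\Big\{-\theta\int\log(1+\lambda t)\,dF_0(t)\Big\},\tag{1}$$
and obtained the law of $I$ by inversion. For developments of this identity see Lijoi & Regazzini (2004), the review by Lijoi & Prünster (2009) and, for Pitman–Yor processes, Dolera & Favaro (2026).

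Epifani et al. (2003) treated general neutral-to-the-right priors. They computed the moments of $I$ and used them to approximate its density. Their two examples were a generalised gamma prior and the beta-Stacy process of Walker & Muliere (1997). For the homogeneous version of the former they wrote down an integral equation for the density, and remarked that it seemed impossible to solve.

Much has been learned since. For Lévy processes, Patie & Savov (2018) expressed the Mellin transform of $I$ through an infinite product. Minchev & Savov (2025) survey the resulting asymptotics and the cases with explicit densities. For nonhomogeneous processes, Salminen & Vostrikova (2018) gave recursions for the Mellin transform, and Vostrikova (2018) gave integro-differential equations for the density. Functionals of beta-Stacy posteriors can be approximated by simulation (Arfè & Muliere, 2020). These works leave open whether the two examples admit formulae as simple as those of the Dirichlet case.

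We show that, in two precise senses, they do not. The generalised gamma prior leads outside the class of solutions of algebraic differential equations, for every prior guess that has all moments and a smooth positive density near the origin. A beta-Stacy process with finite support stays inside that class. However, for almost all parameters it requires a linear equation whose order is exponential in the number of support points. We know of no earlier lower bound of either kind for random means. Comparable questions have been studied for reflected Brownian motion; see Franceschi (2026).

Section 2 defines the two notions of closed form. The results are stated in § 3, and § 4 compares them with the Dirichlet case. All proofs are in the Appendix.

## 2. Random means and closed forms

We allow $\xi$ to have fixed points of discontinuity and to reach $+\infty$. The Lévy measure at time $t$ of its stochastically continuous part is denoted by $\nu_t$.

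A smooth function $f$ on an open interval is *differentially algebraic* if
$$P\{x,f(x),f'(x),\ldots,f^{(r)}(x)\}=0$$
throughout the interval, for some $r$ and some nonzero complex polynomial $P$. Among analytic functions, this class is closed under arithmetic operations, composition, inversion, differentiation and indefinite integration. It contains the elementary functions and, for fixed parameters, the incomplete gamma, Bessel, hypergeometric and Meijer functions. A function outside the class therefore has no finite expression in these terms.

The second notion measures complexity inside the class. An analytic function has *level at most $m$* if, on some complex disc, it belongs to a field obtained from $\mathbb C(x)$ in finitely many steps. Each step adjoins a meromorphic function, together with its derivatives, which either

(i) is algebraic over the current field, or

(ii) solves a homogeneous linear differential equation of order at most $m$ with coefficients in the current field.

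Level two already allows any number of nested exponentials, logarithms, indefinite integrals and Gauss hypergeometric functions. For a Dirichlet process with $m$ support points, inversion of (1) gives Jordan–Pochhammer integrals, which solve a linear equation of order $m$ (Ince, 1926, Ch. 18). The density of the mean then has level at most $m$.

## 3. Main results

### 3·1. *The generalised gamma neutral-to-the-right prior*

For $0\leqslant\sigma<1$ and $\tau>0$ put
$$\nu(dx)=\frac{e^{-\tau x}x^{-1-\sigma}}{\Gamma(1-\sigma)}\,dx,\qquad \psi(z)=\int_0^\infty(1-e^{-zx})\,\nu(dx)=\frac{(\tau+z)^\sigma-\tau^\sigma}{\sigma},$$
where $\psi(z)=\log(1+z/\tau)$ in the gamma case $\sigma=0$. The generalised gamma prior with prior guess $F_0$ has $\nu_t=\gamma(t)\nu$, with $\gamma=-\log(1-F_0)/\psi(1)$. We need this structure only near the origin.

**Proposition 1.** *Suppose that, on some interval $[0,t_0]$ with $t_0>0$, the process $\xi$ has no fixed discontinuity and $\nu_t=\gamma(t)\nu$, where $\gamma\in C^\infty[0,t_0]$ and $\gamma'>0$. Suppose also that $I$ has finite moments of all orders.*

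(a) *The law of $I$ has a $C^\infty$ density on some interval $(0,x_0)$. This density is not differentially algebraic on $(0,x_1)$ for any $x_1\in(0,x_0]$.*

(b) *The Laplace transform $E(e^{-\lambda I})$ is not differentially algebraic on any interval of $\lambda>0$. The same holds for $E\{(1+\lambda I)^{-\theta}\}$, for every $\theta>0$.*

By Jensen's inequality, the moment condition holds whenever $F_0$ has all moments; this is Proposition 4 of Epifani et al. (2003). Since $\xi$ is otherwise arbitrary after $t_0$, the result also applies to posterior distributions.

**Corollary 1.** *Let the prior be generalised gamma. Suppose that $F_0$ has all moments and has a positive $C^\infty$ density on some $[0,t_0]$. Then* (a) *and* (b) *hold under the prior. They also hold under the posterior given finitely many exact or right-censored observations in $\{t>0:F_0(t)<1\}$.*

The proof examines the asymptotic series of the density at the origin. It uses an idea from the theory of resurgent functions of Écalle (1981–5): the logarithm of the Stokes automorphism is a derivation, so it turns a formal solution of a differential equation into solutions of the linearised equation. Sauzin (2006) gives an introduction. We construct this derivation directly, and show that it produces more solutions than an equation of finite order can have.

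*Remark* 1. Proposition 1 does not exclude formulae involving infinite products or definite integrals with a parameter, such as the Mellin inversion formula of Patie & Savov (2018). It shows that, for these priors, such formulae cannot be reduced to finite expressions in the functions listed in § 2.

### 3·2. *The beta-Stacy process with finite support*

Let $0<s_1<\dots<s_{n+1}$. Suppose that $\xi$ increases only by independent jumps $J_k$ at the points $s_k$, and that $J_{n+1}=+\infty$. For $k\leqslant n$, let $B_k=e^{-J_k}$ have density proportional to $y^{\beta_k-1}(1-y)^{\alpha_k-1}$, where $\alpha_k,\beta_k>0$. Then $F$ is a discrete beta-Stacy process, and
$$I=s_1+\sum_{k=1}^n(s_{k+1}-s_k)B_1\cdots B_k .\tag{2}$$
The Dirichlet process is the case $\beta_k=\alpha_{k+1}+\beta_{k+1}$ for all $k<n$.

The *order* of a function will mean the least order of a nonzero homogeneous linear differential equation with polynomial coefficients that it satisfies.

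**Proposition 2.** *For all parameters, $E(e^{uI})$ has order at most $2^n$. On each interval $(s_k,s_{k+1})$, the law of $I$ has an analytic density of order at most $2^n-1$. All these bounds are equalities if*
$$\beta_k\notin\mathbb Z,\qquad \alpha_k+\beta_k\notin\mathbb Z,\qquad \alpha_j+\beta_j-\beta_k\notin\mathbb Z\qquad(1\leqslant k\leqslant j\leqslant n).\tag{3}$$

A large order alone does not preclude a short formula. For example, a product of $n$ Bessel functions can have order $2^n$ and level two. The next result excludes reductions of this type.

**Proposition 3.** *Let $n\geqslant2$ and put $\beta_{n+1}=0$. Suppose that* (3) *holds and that*
$$e_k:=\alpha_1+\dots+\alpha_{k-1}+\beta_k\notin\mathbb Q\qquad(1\leqslant k\leqslant n+1).\tag{4}$$
*Then, on each $(s_k,s_{k+1})$, the minimal equation of the density has differential Galois group $GL_{2^n-1}(\mathbb C)$, and the density has level exactly $2^n-1$.*

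In particular, the density cannot be assembled, by the operations (i) and (ii), from densities of Dirichlet means with fewer than $2^n-1$ support points.

The recursion used in the proofs is a form of the middle convolution of Katz (1996); see also Dettweiler & Reiter (2000). The passage from the Galois group to the level follows Singer (1985).

*Remark* 2. Exact and right-censored observations add integers to the $\alpha_k$ and $\beta_k$ (Walker & Muliere, 1997). Hence (3) and (4) pass from the prior to every posterior. We make no claim about beta-Stacy processes with a diffuse prior guess.

## 4. Examples

### 4·1. *Continuous prior guesses*

Take $\gamma(t)=t$. The integral equation left unsolved in § 4·1 of Epifani et al. (2003) is
$$f(x)=\frac{\tau^\sigma}{\Gamma(1-\sigma)}\int_x^\infty\Gamma\{-\sigma,\tau\log(y/x)\}f(y)\,dy .$$
Its kernel is differentially algebraic. By Proposition 1, the density of $I$ that solves it is not, for any $0\leqslant\sigma<1$ and $\tau>0$. The range of $\sigma$ matters: the same Lévy measure with $\sigma=-1$ gives $E(I^n)=n!/\prod_{j\leqslant n}\psi(j)=\tau^n(\tau+1)\cdots(\tau+n)$, and so a gamma law.

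Next let $F_0$ be uniform on $(0,1)$. For a Dirichlet process, the transform (1) equals $e^\theta(1+\lambda)^{-\theta(1+\lambda)/\lambda}$. When $\theta=1$ the density of the mean is
$$(e/\pi)\,x^{-x}(1-x)^{x-1}\sin(\pi x);$$
see Diaconis & Kemperman (1996). For a gamma or generalised gamma prior with the same guess, Corollary 1 excludes any such expression, both for the density and for the transform of any order $\theta$.

### 4·2. *Discrete prior guesses*

Conditions (3) and (4) fail only on a countable union of hyperplanes. They therefore hold for parameters arbitrarily close to those of any Dirichlet process.

An explicit choice is $\alpha_k=\beta_k=\sqrt2$, for which the discrete hazards are independent and identically distributed. With 21 support points, the density of the expected lifetime then has level 1 048 575. Under a Dirichlet process with the same prior guess its level is at most 21. In both cases the moments are easy to obtain from (2).

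## Appendix

### *Proofs*

Proposition 1 requires three lemmas, in which its assumptions are in force.

Put $b=\gamma(t_0)$, $h=(\gamma^{-1})'$ and $\zeta_r=\xi_{\gamma^{-1}(r)}$. Thus $\zeta$ is a subordinator on $[0,b]$ with Lévy measure $\nu$. The variable $Z=\int_{t_0}^\infty e^{-(\xi_t-\xi_{t_0})}dt$ is independent of $\zeta$, and it has all moments because $I\geqslant e^{-\zeta_b}Z$. For $0\leqslant a\leqslant b/2$ define
$$S=e^{-(\zeta_b-\zeta_a)},\qquad A_j=\int_a^be^{-(\zeta_r-\zeta_a)}h^{(j)}(r)\,dr,\qquad Y=A_0+SZ .$$
We write $E_a$ to indicate the value of $a$. When $a=0$ we have $Y=I$.

The quantities $A_0$, $\rho=S/A_0$ and $R_j=A_j/A_0$ satisfy
$$0\leqslant A_0\leqslant t_0,\qquad 0\leqslant\rho\leqslant2/(b\min h),\qquad |R_j|\leqslant\max(|h^{(j)}|/h).$$
A *weight* is a smooth function of finitely many of these coordinates on this closed box. Its $C^m$ norm is written $\|\cdot\|_m$.

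For a function $\varphi$ of $S$ and finitely many entries of $A=(A_0,A_1,\ldots)$, set
$$\mathcal U\varphi=\sum_jh^{(j)}(a)\frac{\partial\varphi}{\partial A_j},\qquad \mathcal V\varphi=\sum_j\{A_{j+1}-Sh^{(j)}(b)\}\frac{\partial\varphi}{\partial A_j},$$
$$\mathcal L\varphi=\int\{\varphi(e^{-y}S,e^{-y}A)-\varphi(S,A)\}\,\nu(dy),\qquad \mathcal R\varphi=\int\{\varphi(e^{-y}S,A)-\varphi(S,A)\}\,\nu(dy).$$
If $\varphi$ has a bounded continuous gradient on the region given by the box and $A_0>0$, then
$$\partial_aE_a(\varphi)=E_a(\mathcal V\varphi-\mathcal R\varphi)=-E_a(\mathcal U\varphi+\mathcal L\varphi).\tag{A1}$$
To see this, let $a$ decrease, and apply the change-of-variables formula for finite variation processes and the compensation formula. The definition of $(S,A)$ gives the last expression. The middle one comes from the version
$$S=e^{-\zeta_{b-a}},\qquad A_j=\int_0^{b-a}e^{-\zeta_r}h^{(j)}(a+r)\,dr,$$
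which has the same law for each $a$.

The recursion in the first lemma is a differential form of that of Salminen & Vostrikova (2018).

**Lemma A1.** *The function $M_a(z)=E_a(Y^z)$ extends holomorphically to $\mathbb C\setminus(-\infty,-1-\tau]$. It is $C^\infty$ in $a$. Each derivative in $a$ is holomorphic there, and grows at most polynomially as $|\operatorname{Im}z|\to\infty$ in any vertical strip. Moreover,*
$$M_a(z-1)=\frac{\{\psi(z)-\partial_a\}M_a(z)}{z\,h(a)}\qquad\{z\notin(-\infty,-\tau]\},\tag{A2}$$
*the singularity at $z=0$ being removable.*

*Proof.* For $t\leqslant b/2$,
$$\operatorname{pr}(A_0<e^{-1}t\min h)\leqslant\operatorname{pr}(\zeta_t>1)\leqslant tE(\zeta_1).$$
Hence $E_a(A_0^{-p})$ is bounded in $a$ for each $p<1$.

Let $v$ be a weight not involving $A_0$, and let $\varphi=A_0^zv$ with $\operatorname{Re}z>-1$. The functions $\mathcal VA_0/A_0$, $\mathcal V\rho$ and $\mathcal VR_j$ are polynomials in $\rho,R_1,R_2,\ldots$, while the jumps in $\mathcal R$ only rescale $\rho$. Thus $\mathcal V\varphi=O(A_0^{\operatorname{Re}z})$, and the integrand of $\mathcal R\varphi$ is $O\{A_0^{\operatorname{Re}z}(1\wedge y)\}$. The first equality in (A1) therefore remains valid for $\varphi$. Furthermore,
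$$(\mathcal V-\mathcal R)(A_0^zv)=A_0^zv_1,\qquad\|v_1\|_m\leqslant C(1+|z|)\|v\|_{m+1},$$
where $v_1$ is again a weight not involving $A_0$.

Condition on $Z$, start from $v=(1+Z\rho)^z$, and iterate. All the bounds are polynomial in $Z$, so we may integrate over $Z$. This proves the assertions about regularity and growth on $\operatorname{Re}z>-1$.

For $\operatorname{Re}z\geqslant1$, the last expression in (A1) with $\varphi=Y^z$ gives (A2). Equation (A2) then continues $M_a$ to the left, one unit at a time, preserving regularity and polynomial growth. There is no pole at $z=0$, since $\psi(0)=0$ and $M_a(0)=1$. □

**Lemma A2.** *On some half-line $(u_0,\infty)$, the law of $-\log I$ has a smooth density that is bounded, as is each of its derivatives.*

*Proof.* Take $a=0$. Choose $\varepsilon\in(0,t_0)$ such that
$$Q:=(\mathcal U+\mathcal V)Y=h(0)+A_0\{R_1-\rho h(b)\}\geqslant h(0)/2$$
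on the part of the box where $A_0\leqslant\varepsilon$. Fix $0<\delta<1-\sigma$, so that $\int(1\wedge|\omega|y)\,\nu(dy)\leqslant C|\omega|^{1-\delta}$.

We claim that, for each $n\geqslant0$ and $\varepsilon'<\varepsilon$,
$$|E(Y^{i\omega}w)|\leqslant C(1+Z)^m\|w\|_m|\omega|^{-n\delta}\qquad(|\omega|\geqslant1)\tag{A3}$$
for all constants $Z\geqslant0$ and all weights $w$ that vanish for $A_0\geqslant\varepsilon'$. Here $C$ and $m$ may depend on $n$, $\varepsilon'$ and the set of coordinates used by $w$.

The case $n=0$ is trivial. Assume the claim for $n$. Implied constants below include a factor $(1+Z)^{m'}\|w\|_{m'}$ for some $m'$. The function $v=Yw/Q$ is a weight, and $\varphi=Y^{i\omega}v$ has a bounded gradient in $(S,A)$. By (A1),
$$(1+i\omega)E(Y^{i\omega}w)=-E\{Y^{i\omega}\,Y(\mathcal U+\mathcal V)(w/Q)\}+E(\mathcal R\varphi)-E(\mathcal L\varphi).$$
The vector field $A_0(\mathcal U+\mathcal V)$ has polynomial coefficients in the coordinates of the box. Hence the first term on the right is $O(|\omega|^{-n\delta})$.

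For the second term, put $\mu(y)=E\{\varphi(e^{-y}S,A)\}$. Both $\mu(y)$ and $\mu'(y)/\omega$ are expectations of the type in (A3), with $Z$ replaced by $e^{-y}Z$. Their weights have norms bounded uniformly in $y$ and $\omega$. Therefore
$$\mu(y)-\mu(0)=O\{(1\wedge|\omega|y)|\omega|^{-n\delta}\},$$
and $E(\mathcal R\varphi)=O(|\omega|^{1-(n+1)\delta})$.

For the third term, note that
$$\varphi(e^{-y}S,e^{-y}A)=Y^{i\omega}e^{-i\omega y}v(e^{-y}A_0,\rho,R_1,\ldots).$$
Choose $\eta>0$ with $e^\eta\varepsilon'<\varepsilon$. Split $\nu$ by a smooth cut-off into a part carried by $(0,\eta]$ and a part vanishing near zero. The first part is treated in the same way as $\mathcal R$, with $e^\eta\varepsilon'$ in place of $\varepsilon'$. The second part has a smooth density that decreases rapidly, with all its derivatives. Its term containing $e^{-i\omega y}$ is $O(|\omega|^{-n})$, by integration by parts in $y$. Its other term is $O(|\omega|^{-n\delta})$, by (A3). Division by $1+i\omega$ completes the induction.

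Now take $w$ to be a function of $A_0$ that equals one for $A_0\leqslant\varepsilon/2$, and integrate (A3) over $Z$. The measure $E(w;-\log I\in du)$ has a rapidly decreasing Fourier transform. Since $A_0\leqslant I$, it agrees with the law of $-\log I$ for $u>\log(2/\varepsilon)$. □

Put $H_a(s)=M_a(-\tau-s)$, which is holomorphic off $[1,\infty)$. Let $\ell(s)=s^\sigma/\sigma$ if $\sigma>0$, and $\ell(s)=\log s$ if $\sigma=0$, with principal branches. For $\pm\operatorname{Im}s>0$, the value $\psi(-\tau-s)$ equals
$$\psi_\pm(s):=e^{\mp i\pi\sigma}\ell(s)+c_\pm ,$$
where $c_\pm=-\tau^\sigma/\sigma$ if $\sigma>0$, and $c_\pm=-\log\tau\mp i\pi$ if $\sigma=0$. Thus (A2) becomes
$$H_a(s+1)=D_\pm(s)H_a(s)\quad(\pm\operatorname{Im}s>0),\qquad D_\pm(s)=\frac{1}{(s+\tau)h(a)}\{\partial_a-\psi_\pm(s)\}.\tag{A4}$$
The difference $D_0(s)=D_+(s)-D_-(s)$ is multiplication by a nonzero constant times $s^\sigma/\{(s+\tau)h(a)\}$.

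Fix an integer $N\geqslant2$. Let $\kappa\not\equiv0$ be holomorphic on $-1-\tau<\operatorname{Re}s<2N$. Let $x_+$ and $x_-$ be noncommuting letters, and put $x_0=x_+-x_-$. For a word $W=x_{\epsilon_1}\cdots x_{\epsilon_j}$ of length $j<N$, define
$$\hat g_W(s)=\kappa(s+j)\big[D_{\epsilon_1}(s+j)\cdots D_{\epsilon_j}(s+1)D_0(s)H_a(s)\big]_{a=0}.$$
Extend this definition linearly, and write $\hat g$ in the case of the empty word.

If a function has the expansion $\sum c_es^e$ at zero, its *formal transform* is the series $\sum c_e\Gamma(e+1)u^{-e-1}$. Let $\tilde g_W$ and $\tilde g$ be the formal transforms of $\hat g_W$ and $\hat g$.

**Lemma A3.** *If $N=2r+2$, there is no nonzero polynomial $P$ with constant coefficients such that $P(\tilde g,\tilde g',\ldots,\tilde g^{(r)})=0$.*

*Proof. Step* 1: *two summation maps.* Let $\Gamma_\pm$ be the segments from $0$ to $N(1\pm i)$. Consider finite sums of functions $s^eB(s)$, where $e\geqslant0$ and $B$ is holomorphic near $\Gamma_+\cup\Gamma_-$. Each $\hat g_W$ is of this form. The class is closed under convolution along the segments, because the convolution of $s^eB$ and $s^{e'}B_1$ is
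$$s^{e+e'+1}\int_0^1t^e(1-t)^{e'}B(ts)B_1\{(1-t)s\}\,dt .$$

The formal transform takes convolution to multiplication, and takes multiplication by $-s$ to $\partial_u$. Hence the formal transforms and the constants span a differential algebra $\mathcal A$. By analytic continuation, a formal transform $\tilde\phi$ determines its function $\hat\phi$ on $\Gamma_\pm$. We may therefore define
$$\mathcal S_\pm(c+\tilde\phi)=c+\int_{\Gamma_\pm}e^{-us}\hat\phi(s)\,ds .$$
Extend these maps to $\mathcal A[q]/(q^N)$ by $\mathcal S_\pm q=e^{-u}$, and put $\partial_uq=-q$.

Regard the values as smooth functions of $u\geqslant1$ with bounded derivatives, modulo those whose derivatives of every order $\geqslant0$ are $O(e^{-Nu})$. By Fubini's theorem, $\mathcal S_\pm$ are homomorphisms of differential algebras. They are injective: by Watson's lemma, an element whose lowest term has degree $j<N$ in $q$ is sent to a function asymptotic to $cu^{-e}e^{-ju}$, with $c\neq0$.

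*Step* 2: *comparison of the maps.* Put $\Phi(W)=q^j\tilde g_W$ for a word of length $j<N$, and $\Phi(W)=0$ for longer words. Extend $\Phi$ linearly to formal series in $x_\pm$. We claim that
$$\mathcal S_+\Phi(W)=\mathcal S_-\Phi(W\Sigma),\qquad\Sigma=1+\sum_{k\geqslant1}x_0x_+^{k-1}=(1-x_-)(1-x_+)^{-1}.\tag{A5}$$

Let $W$ have length $j$. For $0\leqslant k<N-j$, define $G_k$ by replacing $H_a(s)$ in the definition of $\hat g_W$ with
$$D_+(s-1)\cdots D_+(s-k)H_a(s-k).$$
Thus $G_0=\hat g_W$. The function $G_k$ is holomorphic for $k<\operatorname{Re}s\leqslant N-j$, off $[k+1,\infty)$. It grows at most logarithmically at $k$ and $k+1$. By (A4), $G_k=G_{k-1}$ in the upper half-plane, whereas
$$G_k(s)-G_{k-1}(s)=\hat g_{Wx_0x_+^{k-1}}(s-k)\qquad(\operatorname{Im}s<0).$$

Let $\Gamma_\pm^k$ run from $k$ in the direction $1\pm i$ as far as $\operatorname{Re}s=N-j$. Let $\delta_k$ be the integral of $e^{-us}G_k(s)$ over $\Gamma_+^k$ minus its integral over $\Gamma_-^k$. In $\delta_{k-1}$, move both paths one unit to the right. The two integrals over $[k-1,k]$ cancel. Hence, up to terms that are $O\{e^{-(N-j)u}\}$ with all their derivatives,
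$$\delta_{k-1}=\delta_k+e^{-ku}\,\mathcal S_-\tilde g_{Wx_0x_+^{k-1}}\quad(1\leqslant k<N-j),\qquad\delta_{N-j-1}=0 .$$
Summing these relations and multiplying by $e^{-ju}$ gives (A5).

*Step* 3: *a derivation.* Let $\mathcal T$ be the algebra generated by the $\Phi(W)$ and their derivatives. By (A5), $\mathfrak S=\mathcal S_-^{-1}\mathcal S_+$ is an algebra endomorphism of $\mathcal T$ that commutes with $\partial_u$. The map $\mathfrak S-1$ raises the degree in $q$, so $\Delta=\log\mathfrak S$ is a finite sum.

For integers $n\geqslant0$ we have $e^{n\Delta}(yy_1)=e^{n\Delta}(y)\,e^{n\Delta}(y_1)$. Both sides are polynomials in $n$, and their linear terms show that $\Delta$ is a derivation. Since $\mathfrak S^n\Phi(1)=\Phi(\Sigma^n)$, we have $\Delta\tilde g=\Phi(\log\Sigma)$.

Every positive power of $\Sigma-1$ begins with $x_0$. Therefore $\log\Sigma=\sum_{j\geqslant1}x_0L_j$, where $L_j$ is homogeneous of degree $j-1$. If the letters are allowed to commute, $\log\Sigma$ becomes $\sum_j(x_+^j-x_-^j)/j$. It follows that
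$$\lambda_j:=L_j(e^{-i\pi\sigma},e^{i\pi\sigma})=\frac{\sin(j\pi\sigma)}{j\sin(\pi\sigma)},$$
with $\lambda_j=1$ when $\sigma=0$. We have $\lambda_1=1$, and no two consecutive $\lambda_j$ vanish. Thus at least $r+1$ of $\lambda_1,\ldots,\lambda_{N-1}$ are nonzero.

*Step* 4: *if $j<N$ and $\lambda_j\neq0$, then $\tilde g_{x_0L_j}\neq0$.* Remove from $\hat g_{x_0L_j}$ the scalar factors $\kappa(s+j)$, $s^\sigma$, $(s+j)^\sigma$ and $(s+k+\tau)^{-1}$, for $0\leqslant k\leqslant j$. What remains is a polynomial in $\ell(s+1),\ldots,\ell(s+j-1)$, of degree at most one in each. Its coefficients are constant linear combinations of the functions $\partial_a^lH_a(s)|_{a=0}$. They are therefore holomorphic and single-valued off $[1,\infty)$. The coefficient of the full product $\ell(s+1)\cdots\ell(s+j-1)$ is a nonzero constant times $\lambda_jH_0(s)$.

Suppose that this polynomial vanishes for small $s>0$. Continuation along a loop around $-k$ alone changes the branch of $\ell(s+k)$ and nothing else. Take the difference of the two branches for $k=1,\ldots,j-1$ in turn. This shows that the coefficient of the full product vanishes identically, which contradicts $H_0(-\tau)=1$.

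*Step* 5: *conclusion.* Suppose that $P$ exists, and choose it of least degree. Let $P_0,\ldots,P_r\in\mathcal A$ be its partial derivatives evaluated at $(\tilde g,\ldots,\tilde g^{(r)})$. By minimality they are not all zero. Apply $\Delta$ to the equation and take the coefficient of $q^j$:
$$\sum_{l=0}^rP_l\,(\partial_u-j)^l\,\tilde g_{x_0L_j}=0\qquad(1\leqslant j<N).$$
Let $u^{-e}$ be the highest power of $u$ occurring in any $P_l$, and let $p_l$ be its coefficient in $P_l$. If $\lambda_j\neq0$, Step 4 and comparison of leading terms give $\sum_lp_l(-j)^l=0$. A nonzero polynomial of degree at most $r$ would then have $r+1$ roots. □

*Proof of Proposition* 1. Write $w=s+1+\tau$, so that $H_0(s+1)=E(I^{-w})$ for $\operatorname{Re}w<1$. For a small $c>0$ consider
$$G(u)=\int_{\operatorname{Re}w=c}\kappa(s)H_0(s+1)e^{-us}\,ds .$$
Each choice of $\kappa$ below has two properties. First, $\kappa(s)H_0(s+1)=O(|s|^{-2})$ at infinity between this line and $\operatorname{Re}s=1/2$. Secondly, every derivative of $G$ is $O\{e^{(1+\tau)u}\}$ as $u\to\infty$.

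Move the contour to $\operatorname{Re}s=1/2$, wrapping it around the cut $[0,1/2]$. By (A4),
$$G(u)=\int_0^{1/2}e^{-us}\hat g(s)\,ds+\varrho(u),\qquad\varrho(u)=O(e^{-u/2}).$$
On intervals of unit length, the supremum norms satisfy the Landau–Kolmogorov inequality
$$\|\varrho^{(j)}\|\leqslant C_l\big(\|\varrho\|+\|\varrho\|^{1-j/l}\|\varrho^{(l)}\|^{j/l}\big)\qquad(j<l).$$
Taking $l$ large shows that each $\varrho^{(j)}$ is $O(e^{-u/4})$. By Watson's lemma,
$$G^{(j)}\text{ has the asymptotic series }\tilde g^{(j)}\text{ as }u\to\infty,\text{ for every }j.\tag{A6}$$

(a) Lemma A2 gives a smooth density $f$ of $I$ near zero. Take $\kappa=w^{-m-1}/(2\pi i)$. By Lemma A1 the first property holds for large $m$. Laplace inversion gives
$$G(u)=e^{(1+\tau)u}E\{(-\log I-u)_+^m\}/m!,$$
and the second property follows from Lemma A2.

For large $u$ we have $f^{(j)}(e^{-u})=e^{(j-\tau)u}K_jG(u)$, where $K_j$ is a differential operator with constant coefficients of order exactly $m+1+j$. These operators are linearly independent. An algebraic differential equation for $f$ on $(0,x_1)$ would thus give a finite relation
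$$\sum_\mu e^{-\mu u}P_\mu(G,\ldots,G^{(r)})=0,$$
with distinct real $\mu$ and nonzero polynomials $P_\mu$ with constant coefficients. For the smallest $\mu$, the value of $P_\mu$ is exponentially small. By (A6), $P_\mu(\tilde g,\ldots,\tilde g^{(r)})=0$, contrary to Lemma A3.

(b) Let $\Lambda(u)$ be one of the transforms, evaluated at $\lambda=e^u$. For $0<c<\min(1,\theta)$,
$$\Lambda(u)=\frac1{2\pi i}\int_{\operatorname{Re}w=c}\kappa_0(w)E(I^{-w})e^{-uw}\,dw,$$
where $\kappa_0(w)$ is $\Gamma(w)$ or $\Gamma(w)\Gamma(\theta-w)/\Gamma(\theta)$.

The transform is analytic, so an equation on one interval would hold for all $\lambda>0$. The field generated by $e^u$, $e^{\tau u}$, $\Lambda$ and the derivatives of $\Lambda$ would then have a finite transcendence degree $r$ over $\mathbb C$.

Put $N=2r+2$. Choose a nonzero polynomial $p$ that cancels the poles of $\kappa_0$ in $0<\operatorname{Re}w\leqslant2N+1+\tau$, and take $\kappa=p(w)\kappa_0(w)/(2\pi i)$. Both properties hold, because $\kappa_0$ decays exponentially in vertical strips. Now $G=e^{(1+\tau)u}p(-\partial_u)\Lambda$ belongs to the field, as do its derivatives. Hence $G,\ldots,G^{(r)}$ are algebraically dependent over $\mathbb C$. Again (A6) contradicts Lemma A3. □

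*Proof of Corollary* 1. The assertion for the prior is immediate. Given $m$ observations, the posterior is neutral to the right (Ferguson & Phadia, 1979). Before the smallest observation it has no fixed discontinuity, and its Lévy measure is $e^{-mx}\nu_t(dx)$. This merely replaces $\tau$ by $\tau+m$.

After the largest observation $y$, the increments have their prior law. Moreover,
$$I\leqslant y+\int_y^\infty e^{-(\xi_t-\xi_y)}\,dt .$$
The integral has all moments: under the prior it is independent of $e^{-\xi_y}>0$, and its product with $e^{-\xi_y}$ is at most $I$. Proposition 1 applies. □

*Proof of Proposition* 2. *Step* 1: *a linear system.* Put $Y_{n+1}=s_{n+1}$ and $Y_k=s_k+B_k(Y_{k+1}-s_k)$, so that $Y_1=I$. Define vectors of length $2^{n+1-k}$ by
$$\Phi_k(u)=E\Big\{e^{uY_k}\bigotimes_{j=k}^n(B_j,\,1-B_j)^{\mathrm T}\Big\}.$$
Write $\vartheta=u\,d/du$. We claim that $\vartheta\Phi_k=(uT_k+R_k)\Phi_k$, where $T_{n+1}=s_{n+1}$, $R_{n+1}=0$ and
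$$T_k=\begin{pmatrix}T_{k+1}&0\\0&s_k\end{pmatrix},\qquad R_k=\begin{pmatrix}R_{k+1}-\alpha_k&R_{k+1}+\beta_k\\\alpha_k&-\beta_k\end{pmatrix}.\tag{A7}$$
Here scalars stand for multiples of the identity matrix.

Indeed, let $\Phi=e^{-us_k}\Phi_{k+1}$. The two halves of $e^{-us_k}\Phi_k$ are $P=E\{B_k\Phi(uB_k)\}$ and $Q=E\{(1-B_k)\Phi(uB_k)\}$. The equation for $\Phi$, and an integration by parts against the beta density, give respectively
$$\vartheta(P+Q)=u(T_{k+1}-s_k)P+R_{k+1}(P+Q),\qquad\vartheta Q=\alpha_kP-\beta_kQ .\tag{A8}$$
This proves the claim. In the coordinates $(P+Q,Q)$, the matrix $R_k$ is block triangular. Its eigenvalues are therefore $0$, which is simple, and $-(\alpha_j+\beta_j)$ for $k\leqslant j\leqslant n$.

Write $T=T_1$, $R=R_1$ and $d=2^n$. Let $p$ be the compactly supported vector measure with $\Phi_1(u)=\int e^{ux}p(dx)$. Its components sum to the law of $I$. In the sense of distributions,
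$$\{(x-T)p\}'=-Rp .\tag{A9}$$
Thus $p$ is analytic away from the $s_k$. Choose $c\neq0$ with $c^{\mathrm T}R=0$. Then $c^{\mathrm T}(x-T)p$ has zero derivative and compact support, so it vanishes.

The derivatives of $E(e^{uI})$ lie in the span of the $d$ components of $\Phi_1$ over $\mathbb C(u)$. Those of the density lie in the span of the components of $p$ over $\mathbb C(x)$, which has dimension at most $d-1$. This proves the upper bounds.

*Step* 2: *simplicity.* From now on assume (3). Let $\mathcal D$ be the ring generated by $u$, $u^{-1}$ and $\vartheta$. Let $\mathcal N_k$ be the $\mathcal D$-module generated by the entries of a vector $y$, subject to $\vartheta y=(uT_k+R_k)y$. These entries form a basis of $\mathcal N_k$ over $\mathbb C[u,u^{-1}]$.

We show by downward induction that $\mathcal N_k$ is simple. Subtracting a scalar from $T_k$ does not affect simplicity, since $\vartheta\mapsto\vartheta+su$ defines an automorphism of $\mathcal D$. The case $k=n+1$ thus reduces to the simple module $\mathbb C[u,u^{-1}]$. For the induction step, subtract $s_k$ from both $T_k$ and $T_{k+1}$, keeping the same notation. Then $T_{k+1}$ is invertible and $T_k=\operatorname{diag}(T_{k+1},0)$.

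Invert the nonzero polynomials in $\vartheta$. This Ore localisation is exact, and it takes a simple module to a simple or zero module. In the localisation of $\mathcal N_k$, the second relation in (A8) eliminates $Q$. With $\Psi=P+Q$, the remaining relation is
$$\vartheta\Psi=\Big(u\,\frac{\vartheta+\beta_k}{\vartheta+\alpha_k+\beta_k}\,T_{k+1}+R_{k+1}\Big)\Psi .$$
This is the relation for $\mathcal N_{k+1}$, transformed by the automorphism that fixes $\vartheta$ and multiplies $u$ on the right by the displayed fraction. Hence the localisation of $\mathcal N_k$ is simple or zero.

Consequently, if $\mathcal K$ is a proper nonzero submodule of $\mathcal N_k$, then $\mathcal K$ or $\mathcal N_k/\mathcal K$ is a torsion module over $\mathbb C[\vartheta]$.

In the first case, $\mathcal N_k$ contains an eigenvector $\sum_mu^mc_m^{\mathrm T}y$ of $\vartheta$, with eigenvalue $\lambda$, say. Its finitely many nonzero coefficients satisfy
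$$c_m^{\mathrm T}(m-\lambda+R_k)+c_{m-1}^{\mathrm T}T_k=0 .$$
In the second case, $\mathcal N_k$ has a simple quotient generated by an eigenvector $v$, with eigenvalue $\lambda$. The elements $u^mv$ form a basis of this quotient over $\mathbb C$. The image $\sum_mc_mu^mv$ of $y$ is nonzero, and it satisfies
$$(m+\lambda-R_k)c_m=T_kc_{m-1}.$$

In both cases, the lowest nonzero $c_m$ shows that $\lambda$ is congruent modulo $\mathbb Z$ to an eigenvalue of $R_k$. The highest nonzero $c_m$ is annihilated by $T_k$, so its first half vanishes. The second half of the equation at that index then gives $\lambda\equiv-\beta_k$. Thus $\beta_k$, or some $\alpha_j+\beta_j-\beta_k$ with $j\geqslant k$, is an integer. This contradicts (3).

Hence $\mathcal N_1$ is simple, and the map $y\mapsto\Phi_1$ is injective. The nonzero element $E(e^{uI})$ generates $\mathcal N_1$, so its order is $d$.

*Step* 3: *the density.* Let $\mathcal W\subset\mathcal D$ be generated by $u$ and $d/du$. These act on compactly supported distributions as $-d/dx$ and $x$. Let $\mathcal M\subset\mathcal N_1$ be the $\mathcal W$-module generated by the components of $p$.

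We claim that $\mathcal M$ is simple. If $\mathcal K$ is a nonzero submodule, then $\bigcup_mu^{-m}\mathcal K=\mathcal N_1$ by Step 2. Each element of $\mathcal M/\mathcal K$ is therefore annihilated by a power of $d/dx$. If $\mathcal M/\mathcal K\neq0$, it has a simple quotient generated by an element with zero derivative, and this quotient is $\mathbb C[x]$. Then (A9) has a nonzero polynomial solution. If its degree is $m$, its leading coefficient is annihilated by $R+m+1$. This is impossible, since no $\alpha_j+\beta_j$ is an integer.

By (2), the law of $I$ has support $[s_1,s_{n+1}]$. Restriction of $\mathcal M$ to $(s_k,s_{k+1})$ is therefore a nonzero homomorphism, and hence injective. The density generates its image. The order of the density is thus the dimension of the span of the components of $p$ over $\mathbb C(x)$.

A relation $\sum_{j=0}^mx^jc_j^{\mathrm T}p=0$, with $c_m\neq0$, means that $\sum_jc_j^{\mathrm T}(d/du)^jy=0$ in $\mathcal N_1$. Freeness gives $m\geqslant1$, and the coefficient of $u^{-m}$ gives
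$$c_m^{\mathrm T}R(R-1)\cdots(R-m+1)=0 .$$
Since $R$ has no positive eigenvalue, $c_m^{\mathrm T}R=0$. Hence $c_m$ is a nonzero multiple of $c$. Delete a component of $p$ whose entry in $c$ is nonzero. The other $d-1$ components then satisfy no relation, so the order is $d-1$. □

*Proof of Proposition* 3. We use three facts from van der Put & Singer (2003, Chs 1, 2, 5).

(i) A differential module is simple if and only if its Galois group acts irreducibly on its solution space.

(ii) The Galois group of a Fuchsian system is the Zariski closure of its monodromy group.

(iii) If $K'/K$ is a Picard–Vessiot extension, the Galois group of an equation over $K'$ is a closed normal subgroup of its group over $K$. The quotient is also a quotient of $\operatorname{Gal}(K'/K)$.

The quantity $c^{\mathrm T}(x-T)p$ is constant for every local solution $p$ of (A9). By the preceding proof, the hyperplane $V$ on which it vanishes is isomorphic to the solution space of the minimal equation of the density. Let $G\subset GL(V)$ be the Galois group. It acts irreducibly, because $\mathcal M$, and hence $\mathbb C(x)\otimes\mathcal M$, is simple.

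Let $\Pi_k$ be the coordinate projection onto $\ker(T-s_k)$. System (A9) is Fuchsian, with residue $C_k=-\Pi_k(R+1)$ at $s_k$. From (A7), $\Pi_kR\Pi_k=-e_k\Pi_k$, so that
$$C_k^2=(e_k-1)C_k .$$
By (4) there is no resonance, so the local monodromy at $s_k$ is conjugate to $\exp(2\pi iC_k)$. It is diagonalisable, with eigenvalues $1$ and $e^{2\pi ie_k}$, and it generates a dense subgroup of a one-dimensional torus. These tori generate $G$, which is therefore connected. Its Lie algebra $\mathfrak g$ acts irreducibly on $V$.

The matrix $C_{n+1}$ has rank one, and the monodromy acts trivially on the quotient by $V$. Hence $\mathfrak g$ contains a projection $v\otimes\phi$ of rank one, where $\phi(v)=1$. This forces $\mathfrak g=\mathfrak{gl}(V)$, by a result of Kostant (Katz, 1990, Ch. 1), for which we give the short argument.

Decompose $\mathfrak g$ into the eigenspaces of $\operatorname{ad}(v\otimes\phi)$, whose eigenvalues are $-1$, $0$ and $1$. The first eigenspace is $U\otimes\phi$ for some $U\subset\ker\phi$. All three eigenspaces preserve $\mathbb Cv+U$, so $U=\ker\phi$. Dually, $\mathfrak g$ contains every $v\otimes\chi$ with $\chi(v)=0$. These matrices, their commutators and $v\otimes\phi$ span $\mathfrak{gl}(V)$. Thus $G=GL(V)$.

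The level is at most $d-1$ by Proposition 2. Suppose that it is at most $d-2$. After shrinking the disc, enlarge each step in the definition of level to a Picard–Vessiot extension, by adjoining all solutions or all conjugates. Each step then has a Galois group of dimension at most $(d-2)^2$. Since $d\geqslant4$, this is less than $\dim SL(V)=(d-1)^2-1$.

A proper normal subgroup of $SL(V)$ is finite. By (iii) and induction, the Galois group of the minimal equation therefore contains $SL(V)$ over every field in the chain. The density belongs to the last field, so it is a nonzero vector of $V$ fixed by $SL(V)$. This is impossible. □
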